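\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Quantile inequality measures of pooled populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gini index of a union of groups is never smaller than the weighted mean of the Gini indices of the groups.
We ask what pooling does to the quantile Zenga index $qZI$ and the quantile $D$ index $qDI$.
For both measures we find the exact range of the pooled index, given the shares and the indices of any number of groups.
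The index $qZI$ cannot fall below the weighted mean.
The index $qDI$ can lose up to one half of it, and both endpoints of its range are values of number partitioning problems.
We also prove that $qZI$ is the least concave majorant of $qDI$, and that it is the only index based on a pairing of ranks for which a union is never more equal than all of its parts.
The bounds are illustrated with salary data.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inequality measures built from ratios of quantiles require no moment assumptions and react little to outliers.
Two of them are the quantile $D$ index $qDI$, also called the quantile ratio index, and the quantile Zenga index $qZI$ (see \cite{PS2018}, \cite{JP2023} or \cite{BGZ2024}).
Jokiel-Rokita and Pi\k{a}tek \cite{JP2023} estimated both for three groups of academics.
The values for the three groups taken together exceeded those for each single group, an outcome which they regarded as expected.

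It need not occur.
Take one group with the incomes $1$ and $10$, and another with the incomes $10$ and $100$.
Both indices equal $0.9$ in each group.
For the four people together $qZI$ is still $0.9$, but $qDI$ is only $0.495$.
Which values, then, can the index of a population take when the sizes and the indices of its subgroups are known?

We answer this question for both measures.
The main result concerns $qDI$.
If the groups have shares $w_i$ and indices $\theta_i$, then the infimum of the pooled index is obtained by dividing the numbers $w_i\theta_i$ into two sets with sums as close as possible and taking the larger sum.
The supremum comes from a second partitioning problem.
To our knowledge, no such bounds have been given for either index.

Section \ref{sec:def} contains the definitions and an account of related work.
In Section \ref{sec:rep} the indices are expressed through the distribution function.
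The ranges of the pooled indices are derived in Section \ref{sec:range}.
Section \ref{sec:char} gives two characterisations of $qZI$ and a consequence for its empirical estimator.
The salary data are revisited in Section \ref{sec:real}, and Section \ref{sec:end} lists some open questions.

\section{Quantile inequality measures and pooled populations}\label{sec:def}

Let $\cF$ be the set of all cumulative distribution functions (cdfs) of positive random variables.
Neither continuity nor finite moments are assumed.
For $F\in\cF$ denote $\bar F=1-F$ and $Q(u)=\inf\{t:F(t)\geq u\}$.
By the median we always mean $Q(1/2)$.
The two indices are
\begin{equation*}
qZI(F)=\int_0^1\left[1-\frac{Q(p/2)}{Q((1+p)/2)}\right]dp,\qquad
qDI(F)=\int_0^1\left[1-\frac{Q(p/2)}{Q(1-p/2)}\right]dp .
\end{equation*}
They are scale invariant and take values in $[0,1)$.
Weak convergence in $\cF$ implies convergence of the quantile functions almost everywhere, so both are weakly continuous on $\cF$.
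Both are of the form
\begin{equation}\label{e:Ipi}
I_\pi(F)=\int\left[1-\frac{Q(u)}{Q(v)}\right]\pi(du,dv),
\end{equation}
where $\pi$ is a probability measure on $\{(u,v):0<u<v<1\}$.

A population made of $k$ groups with cdfs $F_1,\ldots,F_k\in\cF$ and shares $w_i>0$, $\sum_i w_i=1$, has the cdf
\begin{equation}\label{e:pool}
F=\sum_{i=1}^k w_iF_i .
\end{equation}
An index $I$ is \emph{concave} if $I(F)\geq\sum_i w_iI(F_i)$ for all such populations.
It is \emph{quasi-concave} if always $I(F)\geq\min_i I(F_i)$.

Bounds for the Gini index of a population (\ref{e:pool}), concavity among them, were given by Zagier \cite{Zagier1983}.
An axiomatic decomposition of that index was recently obtained in \cite{HS2026}.
Bosmans \cite{Bosmans2007} proved quasi-concavity for the decomposable measures and for the measures derived from rank-dependent expected utility.
These results do not cover (\ref{e:Ipi}).

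The closest work is that of Prendergast and Staudte \cite{PS2017}.
They remarked that $qDI$ does not seem to admit a decomposition into within-group and between-group terms.
They showed that $qDI(F)=\sum_i w_i\,qDI(F_i)$ when each group consists of two intervals of ranks placed symmetrically about $1/2$.
Here the groups are arbitrary.
The behaviour of both indices under income transfers is studied in \cite{BGZ2024}.

In the sequel $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $|A|$ is the Lebesgue measure of $A$.
For $c\in\mathbb{R}^k$ and $J\subseteq\{1,\ldots,k\}$ we write $c(J)=\sum_{i\in J}c_i$.
The random variables $U$ and $V$ are independent and uniform on $(0,1)$.

\section{Representations of the inequality measures}\label{sec:rep}

Pooling acts linearly on cdfs, so we first eliminate the quantile function. Denote
\begin{equation*}
K_\pi(a,b)=\pi\{(u,v):a<u,\ v\leq b\},\qquad 0\leq a\leq b\leq 1 .
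\end{equation*}
For $qZI$ the measure $\pi$ is the law of $(U/2,(1+U)/2)$, and for $qDI$ it is the law of $(U/2,1-U/2)$.
The corresponding kernels are
\begin{equation*}
K_Z(a,b)=\bigl(2(b-a)-1\bigr)^+,\qquad K_D(a,b)=\bigl(1-2\max\{a,1-b\}\bigr)^+ .
\end{equation*}

\begin{lemma}\label{l:rep}
For every $F\in\cF$,
\begin{equation}\label{e:rep}
1-I_\pi(F)=\iint_{0<s<t}K_\pi\bigl(F(s),F(t)\bigr)\,\frac{ds\,dt}{t^2}.
\end{equation}
In particular, $qDI(F)\leq qZI(F)$.
\end{lemma}
\begin{proof}
For $u<v$ the ratio $Q(u)/Q(v)$ is the integral of $t^{-2}$ over the set $\{0<s<Q(u),\ t\geq Q(v)\}$, which is contained in $\{s<t\}$.
The conditions $s<Q(u)$ and $t\geq Q(v)$ are equivalent to $F(s)<u$ and $v\leq F(t)$.
Integration with respect to $\pi$ and Tonelli's theorem give (\ref{e:rep}).
The last statement holds because $K_Z\leq K_D$.
\end{proof}

\begin{lemma}\label{l:var}
For every $F\in\cF$ and $m>0$,
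\begin{align}
qZI(F)&\leq \E\min\bigl\{1,\ 2F(mU)+2\bar F(m/V)\bigr\},\label{e:varZ}\\
qDI(F)&\leq 2\,\E\max\bigl\{F(mU),\ \bar F(m/V)\bigr\}.\label{e:varD}
\end{align}
Both are equalities when $m$ is the median of $F$.
\end{lemma}
\begin{proof}
Restrict the integral in (\ref{e:rep}) to $s<m<t$ and substitute $s=mu$, $t=m/v$.
Then $t^{-2}ds\,dt$ becomes $du\,dv$, and so
\begin{equation*}
I_\pi(F)\leq\E\bigl[1-K_\pi(F(mU),F(m/V))\bigr].
\end{equation*}
This is (\ref{e:varZ}) for $K_Z$.
For $K_D$ it implies (\ref{e:varD}), because $1-K_D(a,b)\leq2\max\{a,1-b\}$.

Let $m$ be the median.
Both kernels vanish when $a\geq1/2$ or $b\leq1/2$, so nothing is lost by restricting the integral.
Moreover $F(mU)\leq1/2$ and $\bar F(m/V)\leq1/2$, so the estimate of $1-K_D$ is also an equality.
\end{proof}

\section{Ranges of the inequality measures of a pooled population}\label{sec:range}

Fix the shares $w_1,\ldots,w_k$ and numbers $\theta_1,\ldots,\theta_k\in[0,1)$. Denote
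\begin{equation*}
\mathcal{R}_D=\Bigl\{qDI\Bigl(\sum_{i} w_iF_i\Bigr):\ F_i\in\cF,\ qDI(F_i)=\theta_i,\ i=1,\ldots,k\Bigr\},
\end{equation*}
and let $\mathcal{R}_Z$ be the same set with $qZI$ in place of $qDI$.

\begin{theorem}\label{th:main}
The sets $\mathcal{R}_D$ and $\mathcal{R}_Z$ are intervals.
\begin{enumerate}
\item[(i)] The endpoints of $\mathcal{R}_D$ are
\begin{align}
\inf\mathcal{R}_D&=\min_{J}\ \max\Bigl\{\sum_{i\in J}w_i\theta_i,\ \sum_{i\notin J}w_i\theta_i\Bigr\},\label{e:Dlow}\\
\sup\mathcal{R}_D&=\min\Bigl\{1,\ \max_{J:\,w(J)\leq1/2}\Bigl[2w(J)+\sum_{i\notin J}w_i\theta_i\Bigr]\Bigr\},\label{e:Dup}
\end{align}
where $J$ runs over the subsets of $\{1,\ldots,k\}$, the empty set included.
\item[(ii)] The endpoints of $\mathcal{R}_Z$ are
\begin{align}
\min\mathcal{R}_Z&=\sum_{i}w_i\theta_i,\label{e:Zlow}\\
\sup\mathcal{R}_Z&=\min\Bigl\{1,\ \min_{i}\bigl[2(1-w_i)+w_i\theta_i\bigr]\Bigr\}.\label{e:Zup}
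\end{align}
\end{enumerate}
\end{theorem}

Part (i) rests on two lemmas.
The first is an inequality for the expected maximum of two independent sums.
For constant summands it is obvious.
In general the larger of $S_i(U)$ and $T_i(V)$ changes with $(U,V)$, and the inequality does not hold pointwise.

\begin{lemma}\label{l:partition}
Let $S_i,T_i:(0,1)\to[0,\infty)$, $i=1,\ldots,k$, be bounded and nondecreasing, and let $c_i=\E\max\{S_i(U),T_i(V)\}$. Then
\begin{equation*}
\E\max\Bigl\{\sum_i S_i(U),\ \sum_i T_i(V)\Bigr\}\geq\min_J\max\{c(J),c(J^c)\}.
\end{equation*}
\end{lemma}
\begin{proof}
Denote $C=\sum_ic_i$ and $\rho=\max\{c(J):c(J)\leq C/2\}$.
The right-hand side equals $C-\rho$.
We choose between the two sums by a majority vote with the weights $c_i$. Let
\begin{equation*}
J(u,v)=\{i:S_i(u)>T_i(v)\},\qquad A=\{(u,v):c(J(u,v))>C/2\},
\end{equation*}
and $B=(0,1)^2\setminus A$. By the definition of $\rho$,
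\begin{equation}\label{e:minority}
c(J(u,v))\leq\rho\ \text{ on } B,\qquad c(J(u,v)^c)\leq\rho\ \text{ on } A .
\end{equation}
At every point $(u,v)$, with $S_i=S_i(u)$ and $T_i=T_i(v)$,
\begin{align}
\max\Bigl\{\sum_iS_i,\sum_iT_i\Bigr\}&\geq\ind_A\sum_iS_i+\ind_B\sum_iT_i\nonumber\\
&=\sum_i\max\{S_i,T_i\}-\ind_B\sum_i(S_i-T_i)^+-\ind_A\sum_i(T_i-S_i)^+.\label{e:vote}
\end{align}

Fix $v$ such that the section $B_v=\{u:(u,v)\in B\}$ is not empty.
The sets $J(u,v)$ increase with $u$.
Hence $B_v$ is an interval with left endpoint $0$, and among the finitely many sets $J(u,v)$, $u\in B_v$, there is a largest one, say $J_v$.
By (\ref{e:minority}), $c(J_v)\leq\rho$.
The mean of a nondecreasing function over $B_v$ is at most its mean over $(0,1)$. Therefore
\begin{equation*}
\sum_i\int_{B_v}\bigl(S_i(u)-T_i(v)\bigr)^+du\leq\sum_{i\in J_v}\int_{B_v}S_i(u)\,du\leq|B_v|\sum_{i\in J_v}\E S_i(U)\leq|B_v|\,\rho .
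\end{equation*}
Integrating over $v$, we see that the first subtracted term in (\ref{e:vote}) has integral at most $\rho|B|$.

Now fix $u$ such that $A_u=\{v:(u,v)\in A\}$ is not empty.
The sets $J(u,v)^c$ increase with $v$.
Hence $A_u$ is also an interval with left endpoint $0$, and the largest of the sets $J(u,v)^c$, $v\in A_u$, say $L_u$, satisfies $c(L_u)\leq\rho$. As before,
\begin{equation*}
\sum_i\int_{A_u}\bigl(T_i(v)-S_i(u)\bigr)^+dv\leq|A_u|\sum_{i\in L_u}\E T_i(V)\leq|A_u|\,\rho .
\end{equation*}
Thus the second subtracted term has integral at most $\rho|A|$.
Since $|A|+|B|=1$, the integral of (\ref{e:vote}) is at least $C-\rho$.
\end{proof}

For the upper bound it is convenient to use $h(G)=1-qDI(G)/2$. By Lemma \ref{l:var},
\begin{equation}\label{e:h}
h(G)\geq\E\min\bigl\{\bar G(mU),\ G(m/V)\bigr\},\qquad m>0,
\end{equation}
with equality when $m$ is the median of $G$.
The second lemma shows how much of $h(G)$ is retained when $m$ is not the median.

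\begin{lemma}\label{l:shift}
Let $m>0$, and let $A\subseteq(0,1)^2$ be a Borel set with $|A|=\gamma$.
For $G\in\cF$ with median $\mu$ denote
\begin{equation*}
\Lambda(G)=\iint_A\bar G(mu)\,du\,dv+\iint_{(0,1)^2\setminus A}G(m/v)\,du\,dv .
\end{equation*}
Then $\Lambda(G)\geq h(G)$ if $\mu=m$, $\Lambda(G)\geq\gamma h(G)$ if $\mu>m$, and $\Lambda(G)\geq(1-\gamma)h(G)$ if $\mu<m$.
\end{lemma}
\begin{proof}
Let $H(x,y)=\min\{\bar G(\mu x),G(\mu/y)\}$ for $x,y\in(0,1]$.
This function is nonnegative and nonincreasing in each variable, and its integral is $h(G)$.
At every point the integrand of $\Lambda(G)$ is at least $\min\{\bar G(mu),G(m/v)\}$, which settles the case $\mu=m$.

Let $\mu>m$. Put $\lambda=m/\mu$ and $g(x)=\int_0^1H(x,y)\,dy$.
The substitution $x=\lambda u$, $y=v/\lambda$ preserves area, maps the strip $\{v<\lambda\}$ onto the strip $\{x<\lambda\}$, and turns $\min\{\bar G(mu),G(m/v)\}$ into $H(x,y)$.
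So the strip $\{v<\lambda\}$ contributes at least $\int_0^\lambda g$ to $\Lambda(G)$.
The part of $A$ outside this strip has area at least $(\gamma-\lambda)^+$, and the integrand there is $\bar G(mu)\geq\bar G(\mu\lambda)\geq g(\lambda)$.
Since $g$ is nonnegative and nonincreasing,
\begin{equation}\label{e:chain}
\Lambda(G)\geq\int_0^\lambda g+(\gamma-\lambda)^+g(\lambda)\geq\int_0^\gamma g\geq\gamma\int_0^1g=\gamma h(G).
\end{equation}

Let $\mu<m$. Put $\lambda=\mu/m$ and $g(y)=\int_0^1H(x,y)\,dx$.
The substitution $x=u/\lambda$, $y=\lambda v$ shows that the strip $\{u<\lambda\}$ contributes at least $\int_0^\lambda g$.
The part of $(0,1)^2\setminus A$ outside this strip has area at least $(1-\gamma-\lambda)^+$, and the integrand there is $G(m/v)\geq G(\mu/\lambda)\geq g(\lambda)$.
Hence (\ref{e:chain}) holds with $1-\gamma$ in place of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
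Let $F$ be given by (\ref{e:pool}).

\emph{Step 1: the lower bound for $qDI$.}
Let $m$ be the median of $F$, and put $S_i(u)=2w_iF_i(mu)$ and $T_i(v)=2w_i\bar F_i(m/v)$.
These functions are bounded, nonnegative and nondecreasing.
By Lemma \ref{l:var}, applied to $F$ and to each $F_i$,
\begin{equation*}
qDI(F)=\E\max\Bigl\{\sum_iS_i(U),\sum_iT_i(V)\Bigr\},\qquad \E\max\{S_i(U),T_i(V)\}\geq w_i\theta_i .
\end{equation*}
The bound in Lemma \ref{l:partition} is nondecreasing in each $c_i$.
Hence $qDI(F)$ is at least the right-hand side of (\ref{e:Dlow}).

\emph{Step 2: the upper bound for $qDI$.}
Number the groups so that their medians are nondecreasing.
Let $j$ be the first index with $w_1+\ldots+w_j\geq1/2$.
Then each of the sets $\{i:i<j\}$ and $\{i:i>j\}$ has total share at most $1/2$.
We apply Lemma \ref{l:shift} with $m$ equal to the median of $F_j$ and $A=\{(u,v):\bar F(mu)\leq F(m/v)\}$.
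For this choice $\Lambda(F)$ is the right-hand side of (\ref{e:h}) with $G=F$.
Since $\Lambda$ is affine,
\begin{equation*}
h(F)\geq\sum_iw_i\Lambda(F_i)\geq(1-\gamma)\sum_{i\leq j}w_ih(F_i)+\gamma\sum_{i\geq j}w_ih(F_i).
\end{equation*}
Consequently $h(F)\geq\sum_{i\notin J}w_i(1-\theta_i/2)$ for $J=\{i:i>j\}$ or for $J=\{i:i<j\}$.
This is equivalent to $qDI(F)\leq2w(J)+\sum_{i\notin J}w_i\theta_i$.
As $qDI(F)<1$, the right-hand side of (\ref{e:Dup}) is an upper bound.

\emph{Step 3: the bounds for $qZI$.}
The kernel $K_Z$ is convex, so (\ref{e:rep}) gives $qZI(F)\geq\sum_iw_i\theta_i$.
Next, fix $j$, let $m$ be the median of $F_j$, and put $Y=2F_j(mU)+2\bar F_j(m/V)$.
For every $i$ we have $F_i(mU)+\bar F_i(m/V)\leq1$.
Therefore, by Lemma \ref{l:var},
\begin{align*}
qZI(F)&\leq\E\min\{1,\ 2(1-w_j)+w_jY\}\\
&\leq2(1-w_j)+w_j\E\min\{1,Y\}=2(1-w_j)+w_j\theta_j .
\end{align*}

\emph{Step 4: the bounds cannot be improved.}
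For $\theta\in[0,1)$, $\tau\in[0,1]$ and large $M$, let $G_{\theta,\tau}$ put the masses $\tau r$, $(1-\tau)r$ and $1-r$ at the points $M^{-2}$, $M^{-1}$ and $1$, where
\begin{equation*}
r=\frac{\theta}{2\,[1-\tau M^{-2}-(1-\tau)M^{-1}]}.
\end{equation*}
We have $r\to\theta/2<1/2$ as $M\to\infty$.
For large $M$ the quantile function thus equals $1$ on $[1/2,1)$, and both indices equal $\int_0^1[1-Q(p/2)]\,dp=\theta$.
Both indices also equal $\theta$ for the law $G^*_\theta$ of $1/X$, where $X\sim G_{\theta,0}$.
All limits below are taken as $M\to\infty$.

For (\ref{e:Dlow}), fix $J$.
Take $F_i=G_{\theta_i,0}$ for $i\in J$ and $F_i=G^*_{\theta_i}$ for $i\notin J$.
Then $F$ is supported on $\{M^{-1},1,M\}$, and its masses at $M^{-1}$ and $M$ tend to $\frac12\sum_{i\in J}w_i\theta_i$ and $\frac12\sum_{i\notin J}w_i\theta_i$.
Let $y$ be twice the larger of these limits.
The ratio $Q(p/2)/Q(1-p/2)$ tends to $0$ for $p<y$ and to $1$ for $p>y$.
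Hence $qDI(F)\to y$.

For (\ref{e:Dup}), let $y$ be its right-hand side and let $J$ attain the inner maximum.
Choose $\tau\in[0,1]$ with $2w(J)+\tau\sum_{i\notin J}w_i\theta_i=y$.
Take $F_i=G_{\theta_i,\tau}$, with all incomes multiplied by $M^{-2}$ when $i\in J$.
Then $F$ has no mass in $(M^{-2},M^{-1})$ and $F(M^{-2})\to y/2\leq1/2$.
For each $p<y$ we eventually have $Q(p/2)/Q(1-p/2)\leq1/M$.
Hence $\liminf qDI(F)\geq y$.

For (\ref{e:Zlow}), take $F_i=G_{\theta_i,0}$.
Then $F=G_{\theta,0}$ with $\theta=\sum_iw_i\theta_i$.

For (\ref{e:Zup}), take $F_i=G_{\theta_i,0}$ with all incomes multiplied by $M^{2i}$.
The supports of the groups are disjoint, and any two atoms of $F$ differ by a factor of at least $M$.
So $Q(p/2)/Q((1+p)/2)$ is either $1$ or at most $1/M$.
It equals $1$ on a set of measure $(2\kappa-1)^+$, where $\kappa$ is the largest mass of an atom of $F$.
Since $\kappa\to\max_iw_i(1-\theta_i/2)$, the index $qZI(F)$ tends to the right-hand side of (\ref{e:Zup}).

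\emph{Step 5: intermediate values.}
Consider either index.
Let $Q_0$ and $Q_1$ be quantile functions of finitely supported distributions with the same index $\theta$.
For $x,\alpha\in[0,1]$ let $\iota(x,\alpha)$ be the index of the quantile function $(Q_0^{1-x}Q_1^{x})^\alpha$.
The function $\iota$ is continuous, $\iota(x,0)=0$, and $\iota(x,1)\geq\theta$ by the inequality between the geometric and arithmetic means.

If $\theta>0$, then $\iota$ is strictly increasing in $\alpha$, and $\iota(x,\alpha)=\theta$ has a unique solution $\alpha(x)$.
This solution has a closed graph, so it is continuous, and $\alpha(0)=\alpha(1)=1$.
If $\theta=0$, then $Q_0$ and $Q_1$ are constant and we put $\alpha(x)=1$.
In both cases the two distributions are joined by a weakly continuous path on which the index equals $\theta$.

Doing this in every group, we join any two of the populations constructed in Step 4 without changing the shares or the indices of the groups.
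The pooled index is continuous along the path.
It therefore takes every value strictly between the two bounds.
\end{proof}

\begin{corollary}\label{c:half}
For every population (\ref{e:pool}), $qDI(F)\geq\frac12\sum_iw_i\,qDI(F_i)$, and the constant $\frac12$ is the best possible.
For $k$ groups of equal size with a common index $\theta$, we have $\inf\mathcal{R}_D=\theta\lceil k/2\rceil/k$.
\end{corollary}

For $qZI$ the excess over the weighted mean can serve as a between-group term.

\begin{corollary}\label{c:between}
Denote $e_i(s,t)=2F_i(t)-2F_i(s)-1$. Then
\begin{equation}\label{e:between}
qZI(F)-\sum_iw_i\,qZI(F_i)=\iint_{0<s<t}\min\Bigl\{\sum_iw_ie_i^+,\ \sum_iw_ie_i^-\Bigr\}\,\frac{ds\,dt}{t^2}.
\end{equation}
This quantity is zero if and only if no interval of incomes $(s,t]$ contains more than half of one group and less than half of another.
\end{corollary}
\begin{proof}
Apply (\ref{e:rep}) and the identity $x-(x-y)^+=\min\{x,y\}$ with $x=\sum_iw_ie_i^+$ and $y=\sum_iw_ie_i^-$.
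The integrand is positive exactly when $e_i>0>e_j$ for some $i$ and $j$.
By right continuity, if this holds at one point $(s,t)$, then it holds on a set of positive measure.
\end{proof}

\begin{remark}
Computing either endpoint of $\mathcal{R}_D$ exactly is NP-hard.
Indeed, let the shares be proportional to positive integers $n_1,\ldots,n_k$.
The Partition problem \cite{Karp1972} asks whether these integers can be divided into two sets with equal sums.
The answer is positive if and only if $\inf\mathcal{R}_D=1/4$ for $\theta_i\equiv1/2$, and also if and only if $\sup\mathcal{R}_D=1$ for $\theta_i\equiv0$.
\end{remark}

\begin{remark}
If all $\theta_i$ are positive, the endpoints do not change when only continuous distributions with support $(0,\infty)$ are admitted.
To see this, replace an income $X$ from Step 4 by $(Xe^{\varepsilon N})^{\alpha}$, where $N$ is standard normal and independent of $X$.
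The index is continuous in $(\varepsilon,\alpha)$, and for $\varepsilon=0$ it is strictly increasing in $\alpha$.
So the value $\theta_i$ is restored by an exponent $\alpha$ which tends to $1$ as $\varepsilon\to0$.
The pooled index then converges by weak continuity.
\end{remark}

\begin{remark}
The concavity of $qZI$ is closely related to a known fact in optimal transport.
For repulsive costs such as the Coulomb cost, the shift of ranks by $1/2$ is an optimal coupling of a non-atomic distribution on the line with itself.
This was proposed by Seidl \cite{Seidl1999}, and it is the two-marginal case of a theorem of Colombo, De Pascale and Di Marino \cite{CDD2015}.
The ratio $\min\{x,y\}/\max\{x,y\}=e^{-|\log x-\log y|}$ is a cost of this type on the logarithmic scale, and a minimal transport cost is convex in the marginals.
Our proofs do not use that theorem.
\end{remark}

\section{Characterisations of the quantile Zenga index}\label{sec:char}

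The two indices were defined independently of each other, but $qZI$ can be recovered from $qDI$ by dividing the population into groups.

\begin{theorem}\label{th:envelope}
For every $F\in\cF$,
\begin{equation*}
qZI(F)=\sup\sum_iw_i\,qDI(F_i),
\end{equation*}
where the supremum is taken over all $k$ and all representations (\ref{e:pool}).
Hence $qZI$ is the least concave majorant of $qDI$ on $\cF$.
\end{theorem}
\begin{proof}
By Lemma \ref{l:rep} and (\ref{e:Zlow}), $qZI$ is a concave majorant of $qDI$.
Every concave majorant is at least as large as the supremum.
It remains to show that the supremum is at least $qZI(F)$.

Let $w_i=1/k$, and let $F_i$ be the cdf of $Q(W_i)$, where $W_i$ is uniform on
\begin{equation*}
\Bigl(\frac{i-1}{2k},\frac{i}{2k}\Bigr)\cup\Bigl(\frac{k+i-1}{2k},\frac{k+i}{2k}\Bigr).
\end{equation*}
Then (\ref{e:pool}) holds.
The incomes in the lower half of group $i$ are at most $Q(i/(2k))$, and those in its upper half are at least $Q((k+i-1)/(2k))$.
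With $p_k=\lceil kp\rceil/k$ we get
\begin{equation*}
\frac1k\sum_{i=1}^k qDI(F_i)\geq\int_0^1\left[1-\frac{Q(p_k/2)}{Q((1+p_k-1/k)/2)}\right]dp .
\end{equation*}
The integrand lies in $[0,1]$ and $Q$ is continuous almost everywhere.
So the right-hand side tends to $qZI(F)$ as $k\to\infty$.
\end{proof}

Next we determine all concave indices of the form (\ref{e:Ipi}).
Recall that a function is quasi-convex if on every segment it does not exceed the larger of its values at the ends.

\begin{theorem}\label{th:kernel}
The index $I_\pi$ is concave if and only if $K_\pi$ is convex on the triangle $0\leq a\leq b\leq1$.
If $I_\pi$ is quasi-concave, then $K_\pi$ is quasi-convex there.
\end{theorem}
\begin{proof}
If $K_\pi$ is convex, then $I_\pi$ is concave by (\ref{e:rep}).
For the other statements, let $F_{a,b,n}$ be the mixture of the law of $e^{-n(1+U)}$, the point mass at $1$ and the law of $e^{nU}$, with the weights $a$, $b-a$ and $1-b$.
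Its quantile function is the $n$th power of that of $F_{a,b,1}$.
The latter takes equal values at $u<v$ if and only if $a<u<v\leq b$.
By dominated convergence,
\begin{equation*}
\lim_{n\to\infty}\bigl[1-I_\pi(F_{a,b,n})\bigr]=K_\pi(a,b).
\end{equation*}
The map $(a,b)\mapsto F_{a,b,n}$ is affine, and pointwise limits preserve both convexity and quasi-convexity.
\end{proof}

\begin{remark}
Suppose that $u\leq1/2\leq v$ holds $\pi$-almost surely.
Then $K_\pi(0,x)=K_\pi(1-x,1)=0$ for $x<1/2$.
If $I_\pi$ is quasi-concave, it follows that $K_\pi(a,b)=0$ whenever $b-a<1/2$, that is, $v-u\geq1/2$ almost surely.
Hence the quantile Gini indices $G_1$ and $G_2$ of \cite{PS2016}, and the index $\int_0^1[1-Q(p/2)/Q(1/2)]\,dp$ of the quantile Bonferroni curve, are not quasi-concave.
\end{remark}

Both $qZI$ and $qDI$ compare each person with exactly one partner, who is chosen by rank.
We call a Borel map $\sigma$ of $(0,1)$ into itself a \emph{pairing} if it preserves the Lebesgue measure and $\sigma(\sigma(u))=u\neq\sigma(u)$ for almost all $u$.
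Its index is
\begin{equation*}
I_\sigma(F)=\int_0^1\frac{|Q(u)-Q(\sigma(u))|}{\max\{Q(u),Q(\sigma(u))\}}\,du .
\end{equation*}
The pairing $\sigma(u)=1-u$ gives $qDI$, and the shift by $1/2$ modulo $1$ gives $qZI$.
A general pairing need not be piecewise monotone, and it may match two people on the same side of the median.

\begin{theorem}\label{th:pairing}
The index $I_\sigma$ of a pairing is quasi-concave if and only if $\sigma(u)=u+1/2$ modulo $1$ for almost all $u$, in which case $I_\sigma=qZI$.
\end{theorem}
\begin{proof}
Sufficiency follows from (\ref{e:Zlow}).
Assume that $I_\sigma$ is quasi-concave.
We have $I_\sigma=I_\pi$, where $\pi$ is the law of $(\min\{U,\sigma(U)\},\max\{U,\sigma(U)\})$.
By Theorem \ref{th:kernel}, $K=K_\pi$ is quasi-convex.

Let $R=\{v:\sigma(v)<v\}$.
Up to null sets $\sigma$ exchanges $R$ and its complement.
Thus $|R|=1/2$, and the marginals of $\pi$ have the densities $2\cdot\ind_{R^c}$ and $2\cdot\ind_R$.
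Denote
\begin{equation*}
\varphi(x)=K(0,x)=2\,|R\cap(0,x]|,\qquad\psi(x)=K(1-x,1).
\end{equation*}
The first marginal density is at most $2$, so $K(a,b)\geq\varphi(b)-2a$.

We claim that
\begin{equation}\label{e:claim}
K(a,b)\geq\varphi(b-a),\qquad0\leq a\leq b\leq1 .
\end{equation}
We may assume that $\varphi(b-a)>0$.
Let $x\in(0,b-a)$ be a point with $\varphi'(x)=2$.
Along the segment from $(0,x)$ to $(a,b)$ we have, for small $\varepsilon>0$,
\begin{equation*}
K\bigl(\varepsilon a,\ x+\varepsilon(b-x)\bigr)\geq\varphi(x)+2\varepsilon(b-a-x)+o(\varepsilon)>K(0,x).
\end{equation*}
Quasi-convexity then forces $K(a,b)>K(0,x)=\varphi(x)$.
Let $x^*$ be the supremum of such points $x$.
The function $\varphi$ is Lipschitz and $\varphi'=0$ almost everywhere on $(x^*,b-a)$.
Hence $\varphi(b-a)=\varphi(x^*)\leq K(a,b)$, which proves (\ref{e:claim}).

The pairing $u\mapsto1-\sigma(1-u)$ has the kernel $K(1-b,1-a)$, which is also quasi-convex.
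The same argument applied to it gives $K(a,b)\geq\psi(b-a)$.
Taking $a=0$ here and $b=1$ in (\ref{e:claim}), we get $\varphi=\psi$.
The point $(a,b)$ lies on the segment from $(0,b-a)$ to $(1-b+a,1)$, so quasi-convexity gives the reverse of (\ref{e:claim}).
Thus $K(a,b)=\varphi(b-a)$.

For $0\leq\delta\leq x\leq1-\delta$ it follows that
\begin{align*}
\varphi(x+\delta)-\varphi(x)&=K(0,x+\delta)-K(\delta,x+\delta)=\pi\{u\leq\delta,\ v\leq x+\delta\}\\
&\geq\pi\{u\leq\delta,\ v\leq x\}=\varphi(x)-\varphi(x-\delta).
\end{align*}
Being continuous, $\varphi$ is therefore convex.
Since $\varphi'=2\cdot\ind_R$ almost everywhere and $|R|=1/2$, we obtain $\varphi(x)=(2x-1)^+$ and $K=K_Z$.
The kernel determines $\pi$, so $|\sigma(u)-u|=1/2$ for almost all $u$.
\end{proof}

Concavity also fixes the sign of the bias of the estimator $\widehat{qZI}{}^E_n=qZI(\widehat F_n)$ from \cite{JP2023}, where $\widehat F_n$ is the empirical cdf of $n$ independent observations.
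A similar link between pooling and bias was found for top income shares by Taleb and Douady \cite{TD2015}.

\begin{corollary}
For every non-degenerate $F\in\cF$ and every $n\geq1$,
\begin{equation*}
\E\,\widehat{qZI}{}^E_n\leq\E\,\widehat{qZI}{}^E_{n+1}<qZI(F).
\end{equation*}
\end{corollary}
\begin{proof}
The cdf $\widehat F_{n+1}$ is the mean of the $n+1$ empirical cdfs obtained by deleting one observation, so the first inequality follows from concavity.
The second follows from (\ref{e:rep}) and Jensen's inequality.
It is strict because $0<F(t)-F(s)<1$ on a set of pairs $(s,t)$ of positive measure, and for such pairs $2\widehat F_{n+1}(t)-2\widehat F_{n+1}(s)-1$ takes both signs with positive probability.
\end{proof}

\section{Real data analysis}\label{sec:real}

The academic salaries analysed in \cite{JP2023} concern Professors, Associate Professors and Assistant Professors, with reported group sizes $266$, $64$ and $68$.
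The reported estimates of $qZI$ are $0.2973$, $0.2225$ and $0.1580$, and those of $qDI$ are $0.2774$, $0.2138$ and $0.1535$.
They are based on interpolated sample quantiles, and for illustration we treat them as exact.
Table \ref{tab:salary} gives the resulting ranges.

\begin{table}[h]
\centering
\caption{Ranges of the pooled indices for academic salaries}
\label{tab:salary}
\begin{tabular}{l|c|ccc|c}
\hline
Groups pooled & Index & Infimum & Weighted mean & Supremum & Reported\\
\hline
All three & $qZI$ & 0.261 & 0.261 & 0.862 & 0.345\\
 & $qDI$ & 0.185 & 0.246 & 0.849 & 0.319\\
\hline
Assoc.\ and Asst. & $qZI$ & 0.189 & 0.189 & 1 & --\\
 & $qDI$ & 0.104 & 0.183 & 1 & --\\
\hline
\end{tabular}
\end{table}

For both measures, the sizes and indices of the groups force the pooled index to exceed that of Assistant Professors.
They do not force it to exceed that of Professors, so this finding of \cite{JP2023} carries additional information about the data.
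The between-group term (\ref{e:between}) is about $0.084$, or $24\%$ of the pooled $qZI$.
If only the two junior groups are merged, their sizes and their values of $qDI$ are compatible with a pooled $qDI$ well below that of either group.

\section{Concluding remarks and some prospects}\label{sec:end}

We determined the exact ranges of $qZI$ and $qDI$ for a population with given shares and indices of its subgroups.
Pooling cannot bring $qZI$ below the weighted mean, whereas it can almost halve $qDI$.
When regions or occupational groups are to be compared with their union, this favours $qZI$.
By Theorem \ref{th:pairing}, every other pairing of ranks can make a union look more equal than each of its parts.

Two questions remain open.
We do not know whether a quasi-concave index of the form (\ref{e:Ipi}) must be concave.
We also do not know how much the ranges shrink when the values of the group medians are given as well.

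\end{document}
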